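\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\bs\beta}
\newcommand{\bx}{\bs x}
\newcommand{\bX}{\bs X}
\newcommand{\bv}{\bs v}
\newcommand{\bU}{\bs U}
\newcommand{\bR}{\bs R}
\newcommand{\bB}{\bs B}
\newcommand{\bD}{\bs\Delta}
\newcommand{\hD}{\widehat{\bs\Delta}}
\newcommand{\bo}{\widehat{\bs\beta}^{o}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Robust adaptive variable selection at the optimal signal strength in ultra-high dimensional regression with non-regular errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
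We study the oracle property of the adaptively weighted LASSO with a density power divergence (DPD) loss, in a linear model with $n$ observations, $p\geq n$ covariates and $s$ non-zero coefficients. The existing theorem for this estimator needs a smooth error density and coefficients of order $\sqrt{s\log p/n}$; the best oracle theorems for other robust losses need order $\sqrt{\log p/n}$. After smoothing the data and the model with one kernel, we prove for every unimodal error density that the oracle estimator is the unique global minimizer of the non-convex objective, and we compute it by a first order algorithm started at zero. For all log-concave densities, and for the usual heavy-tailed and unbounded ones, a suitably tuned procedure is asymptotically normal and needs a signal strength that is optimal up to a constant. This strength is determined by the Hellinger modulus of the density. If the density has a jump, it equals $\sqrt s\log p/n$, and it is still attained when a small fixed proportion of the errors are outliers with an arbitrary bounded density.
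\end{abstract}

\textbf{Keywords:} High-dimensional linear regression; adaptive LASSO; oracle property; density power divergence; non-regular errors; Hellinger modulus.

\textbf{AMS Code:} primary 62F35; secondary 62J07, 62C20.

\section{Introduction}

Suppose that the observations follow the linear regression model (LRM)
\begin{equation}\label{LRM}
y_i=\bx_i^T\bb_0+\ep_i,\qquad i=1,\ldots,n,
\end{equation}
where $\bx_i\in\R^p$, $p\geq n\geq3$, and $\log p$ may grow like a power of $n$. Let $S$ be the support of $\bb_0$, $s=|S|\geq1$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. An estimator has the oracle property (Fan and Li \cite{FL}) if it finds $S$ and estimates the coefficients on $S$ as though $S$ had been known. Zou \cite{Zou} obtained this property by weighting the $\ell_1$-penalty with an initial estimator, and Fan et al.\ \cite{FFB} carried the idea over to quantile regression in ultra-high dimensions.

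Ghosh and Majumdar \cite{GM} combined non-concave penalties with the density power divergence (DPD) of Basu et al.\ \cite{BHHJ}. Ghosh, Jaenada and Pardo \cite{GJP} then proposed the adaptively weighted DPD-LASSO (AW-DPD-LASSO). Their main result (Theorems 4.2, 4.3, 4.5 and 4.6 there) states its oracle property for a fixed design and a known error density $f$. It assumes that $f^\gamma$ is Lipschitz, where $\gamma$ is the DPD parameter, and that the loss has three derivatives. It also restricts the correlation between active and inactive covariates, takes a good initial estimator as given, and requires $\beta_{\min}\gtrsim\sqrt{s\log p/n}$. The proof uses a covering number condition, which those authors conjecture to be unnecessary. It further appeals to convexity of the objective, although for $\gamma>0$ the loss is bounded and hence not convex.

Better conditions are known for other robust losses. Loh \cite{Loh} identified the stationary points near $\bb_0$ with the oracle estimator, and Pan et al.\ \cite{PSZ} did the same for iteratively reweighted Huber regression. Both need $n\gtrsim\max\{s^2,s\log p\}$ and $\beta_{\min}\gtrsim\sqrt{\log p/n}$. Mei et al.\ \cite{MBM} gave global estimation bounds for non-convex losses under a norm constraint. For normal errors the order $\sqrt{\log p/n}$ cannot be improved; see Ndaoud and Tsybakov \cite{NT}.

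A known error density can carry much more information than this. When $f$ has a jump or a pole, its Fisher information is infinite and a fixed number of parameters can be estimated faster than $n^{-1/2}$ \cite{IH,Smith,CH}. The $\rho$-estimators of Baraud et al.\ \cite{BBS} reach such rates robustly, up to logarithms, but come without an efficient algorithm. For uniform errors, Yi and Neykov \cite{YN} showed that a Chebyshev LASSO can estimate $\bb_0$ faster than the LASSO; being based on the largest residual, it has no protection against outliers. Finite-sample theories without regularity conditions have been developed for location by Gupta et al.\ \cite{GLPV}, Compton and Valiant \cite{CV} and Wang and Gao \cite{WG}, and for regression by Compton and Schramm \cite{CS}. We are not aware of a published high-dimensional oracle theorem that profits from non-regular errors.

The purpose of this paper is to prove one. Let the errors have a law within squared Hellinger distance $\xi\geq0$ of $f$, and put
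\begin{equation}\label{rate}
\begin{gathered}
H(r)=\int\big\{\sqrt{f(x)}-\sqrt{f(x-r)}\big\}^2dx,\qquad \omega(t)=\sup\{r\geq0:H(r)\leq t\},\\
t_n=\xi+\frac{s\log p}{n},\qquad b_n=\omega(t_n)\sqrt{\frac{\log p}{nt_n}}.
\end{gathered}
\end{equation}
Our contributions are the following.
\begin{itemize}
\item For every unimodal $f$, with no smoothness or moment condition, a smoothed AW-DPD-LASSO objective has the oracle estimator as its unique minimizer over all of $\R^p$. We need no irrepresentability condition, covering number condition or side constraint, and we construct the initial estimator. For Gaussian and many other symmetric designs, the sample size condition is $n\gtrsim s\log p$.
\item Under a growth condition on $H$, which all log-concave densities satisfy with the same constants, $\beta_{\min}\gtrsim b_n$ is sufficient for our procedure and necessary for any procedure. For uniform or exponential errors and $\xi=0$ we get $b_n\asymp\sqrt s\log p/n$. This is smaller than the requirement in \cite{Loh,PSZ} by the factor $\sqrt{s\log p/n}$.
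\item For a density with a jump and any fixed $\gamma\in(0,1]$, the same order $\sqrt s\log p/n$ suffices in the presence of a small fixed proportion of outliers having a bounded density.
\end{itemize}

As in the oracle theory of \cite{GJP}, the model density and its scale are specified in advance. Unlike that paper, and like \cite{Loh,PSZ}, we work with a random design, so our theorems do not cover deterministic designs.

Section \ref{SEC:def} defines the estimator and its algorithm. Section \ref{SEC:oracle} gives the oracle theorems, first for fixed and then for adaptive weights. Section \ref{SEC:opt} treats optimality and heavy contamination. All proofs are in the Appendix.

\section{The proposed estimation procedure based on a smoothed DPD loss}\label{SEC:def}

For $\gamma>0$, the DPD between a data density $g_1$ and a model density $g_2$ is
$$\int\Big\{g_2^{1+\gamma}-\Big(1+\frac1\gamma\Big)g_2^\gamma g_1+\frac1\gamma g_1^{1+\gamma}\Big\},$$
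and its limit at $\gamma=0$ is the Kullback--Leibler divergence. In the LRM it leads to the loss $-n^{-1}\sum_if^\gamma(y_i-\bx_i^T\bb)$, which is discontinuous if $f$ jumps and unbounded below if $f$ has a pole. We therefore smooth the data and the model with the same kernel, a device due to Basu and Lindsay \cite{BL}.

Let $Z$ have the logistic density $k(x)=e^{-x}/(1+e^{-x})^2$, independently of $\ep\sim f$. For a bandwidth $r>0$, let $g$ be the density of $\ep/r+Z$ and $\phi=g/\|g\|_\infty$. For $\gamma\in[0,1]$ define
$$\rho_0=\frac{1-\phi^\gamma}{\gamma}\quad(\rho_0=-\log\phi\ \text{ if }\gamma=0),\qquad \rho=\rho_0*k,\qquad\psi=\rho'.$$
Given weights $w_j\geq0$, the smoothed AW-DPD-LASSO estimator minimizes
\begin{equation}\label{obj}
Q(\bb)=L_r(\bb)+\lambda\sum_{j=1}^pw_j|\beta_j|,\qquad
L_r(\bb)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-\bx_i^T\bb}{r}\Big).
\end{equation}
Up to an increasing affine map, $L_r$ is the average DPD between $k(\cdot-y_i/r)$ and $g(\cdot-\bx_i^T\bb/r)$. Its curvature is measured by the known number
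$$J_\gamma(r)=\int\phi^\gamma\,\frac{(g')^2}{g}\ \in(0,1].$$
The ratio $J_0(r)/r^2$ is the Fisher information of $\ep+rZ$, a logistic version of the smoothed Fisher information of \cite{GLPV}. The product $N=nJ_\gamma(r)$ will act as the effective sample size.

With the constants $c_0$ and $A$ of Section \ref{SEC:oracle}, put
$$\nu=\frac{c_0^2}{4},\qquad \tau(r)=Ar\sqrt{\frac{\log p}{nJ_\gamma(r)}},\qquad\theta(r)=\frac{\tau(r)}{\nu},\qquad w(x)=\min\Big\{1,\frac{(3-x)_+}{2}\Big\}.$$
Here $w$ is a SCAD weight function. The initial estimator and the adaptive weights are obtained as follows.

\medskip\noindent\textbf{Algorithm 1.} Choose bandwidths $r_0>r_1>\cdots>r_K=r$.
\begin{enumerate}
\item Set $\bb=\bs0$.
\item For $l=0,\ldots,K$, repeat $M=\lceil2\nu^{-1}\log n\rceil+1$ times the update
$$\bs z=\bb-\frac{c_0r_l^2}{2J_\gamma(r_l)}\nabla L_{r_l}(\bb),\qquad
\beta_j\leftarrow\operatorname{sign}(z_j)\Big\{|z_j|-\tau(r_l)\,w\Big(\frac{|\beta_j|}{\theta(r_l)}\Big)\Big\}_+\quad(j\leq p).$$
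\item Output the last iterate $\widetilde\bb$ and the weights $\widehat w_j=w(|\widetilde\beta_j|/\theta(r))$.
\end{enumerate}
The cost is $O(np(K+1)\log n)$ operations and evaluations of $\psi$. The algorithm combines reweighting \cite{ZL,FLSZ}, continuation in the threshold \cite{XZ} and gradual removal of smoothing \cite{BZ}.

\section{Oracle Consistency}\label{SEC:oracle}

Write $F$ for the law with density $f$, and $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The $\bx_i$ are i.i.d., centered and independent of the errors. Their covariance matrix $\bs\Sigma$ has eigenvalues in $[c_0,c_0^{-1}]$, and $E\exp\{(\bx_1^T\bv)^2/\kappa^2\}\leq2$ for all unit vectors $\bv$.
\item[(A2)] The density $f$ is unimodal. The errors are i.i.d.\ with a law $G$ such that $h^2(G,F)\leq\xi$.
\item[(A3)] Either (a) $\bx_1$ has the same law as $-\bx_1$ and is the image of a standard normal vector under a $\kappa$-Lipschitz map, or (b) $s^2\log n\leq N\log p$.
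\end{itemize}
In (A2) the density may be asymmetric, discontinuous or unbounded, and it may depend on $n$. Every mixture $G=(1-\xi/2)F+(\xi/2)G_1$ is allowed. Assumption (A3)(a) covers Gaussian designs. We shall always have $N\geq s\log p$, so (A3)(b) holds when $s\log n\leq(\log p)^2$. Since $N\leq n$, it is thus automatic for $\log p\geq(n\log n)^{1/3}$.

The constants $\delta\in(0,1/2]$ and $A,A_1,C_0,C\geq1$ in this section depend only on $c_0$ and $\kappa$, unless stated otherwise. In particular, they do not depend on $f$ or $\gamma$.

\subsection{The estimator with fixed weights}

The oracle estimator $\bo$ is a minimizer of $L_r$ among the vectors supported in $S$ with $\|\bb-\bb_0\|_2\leq\delta r$. Under the conditions of Theorem \ref{T2}, this localization has no effect.

\begin{theorem}\label{T1}
Assume (A1)--(A3) and $J_\gamma(r)\geq C_0t_n$. With probability at least $1-Cp^{-2}$, the oracle estimator is unique and
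$$\|\bo-\bb_0\|_2\leq Cr\sqrt{(s+\log p)/N},\qquad\|\bo-\bb_0\|_\infty\leq\tau(r).$$
\end{theorem}

We next turn to the global minimization of (\ref{obj}). Put $\lambda_0=A_1r^{-1}\sqrt{\log p/(n\gamma)}$, with $\gamma$ replaced by one if $\gamma=0$.

\begin{theorem}\label{T2}
In addition to the assumptions of Theorem \ref{T1}, suppose that
\begin{equation}\label{glob}
\gamma J_\gamma(r)\geq C_0t_n,\qquad\text{or}\qquad\gamma=0\ \text{ and }f\text{ is log-concave}.
\end{equation}
With probability at least $1-Cp^{-2}$ the following holds. For all weights with $w_j=0$ on $S$ and $\lambda w_j\geq\lambda_0$ off $S$, the unique minimizer of $Q$ over $\R^p$ is $\bo$.
\end{theorem}

The limit law needs a non-degenerate score. The next assumption is verified for our choice of bandwidth in Theorem \ref{T6}.
\begin{itemize}
\item[(A4)] $E_G\psi^2(\ep/r)/J_\gamma(r)$ is bounded away from zero.
\end{itemize}

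\begin{theorem}\label{T3}
Let $n\to\infty$, and assume (A1), (A2), (A4) and $J_\gamma(r)\geq C_0t_n$. Suppose that $s^2\log n=o(N)$, or that (A3)(a) holds and $s\log n=o(N)$. Then, for any deterministic unit vectors $\bs u\in\R^s$,
$$\frac{\sqrt n\,\bs u^T(\bo-\bb_0)_S}{\sigma_n\{\bs u^T(\bs\Sigma_{SS})^{-1}\bs u\}^{1/2}}\ \xrightarrow{\mathcal L}\ N(0,1),\qquad
\sigma_n^2=\frac{r^2E_G\psi^2(\ep/r)}{\{E_G\psi'(\ep/r)\}^2}\asymp\frac{r^2}{J_\gamma(r)}.$$
\end{theorem}

The condition $s\log n=o(N)$ is automatic when $\log p/\log n\to\infty$.

\subsection{The estimator with adaptive weights}

The weights of Theorem \ref{T2} depend on $S$. Our main theorem shows that Algorithm 1 finds them.

\begin{theorem}\label{T4}
Assume (A1) and (A2). Fix $\Lambda\geq2$, on which $C_0$ may now depend, and suppose that
\begin{equation}\label{sched}
\|\bb_0\|_2\leq\delta r_0,\qquad r_{l-1}\leq\Lambda r_l\ \ (1\leq l\leq K),\qquad J_\gamma(r_l)\geq C_0t_n\ \ (0\leq l\leq K).
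\end{equation}
With probability at least $1-C(K+1)p^{-2}$ we have the following.
\begin{itemize}
\item[a)] $\|\widetilde\bb-\bb_0\|_2\leq4\sqrt s\,\theta(r)$.
\item[b)] If (A3) holds and $\beta_{\min}\geq4\theta(r)$, then $\|\widetilde\bb-\bo\|_2\leq r/n$, $\widehat w_j=0$ for $j\in S$, and $\widehat w_j=1$ for $j\notin S$.
\item[c)] If moreover (\ref{glob}) holds and $\lambda\geq\lambda_0$, then $Q$ with the weights $\widehat w_j$ has a unique global minimizer $\widehat\bb$. It satisfies $\widehat\bb=\bo$ and $\operatorname{sign}(\widehat\bb)=\operatorname{sign}(\bb_0)$.
\end{itemize}
\end{theorem}

In case c), with $K=o(p^2)$, the conclusions of Theorems \ref{T1} and \ref{T3} therefore pass to $\widehat\bb$.

\begin{remark}[The unsmoothed loss]{\rm
For $\gamma>0$, the proofs of this section use the loss only through Lemma \ref{L1}, and they are unaffected if the upper bounds $J$ and $5J$ there are multiplied by a constant. Fix $\gamma\in(0,1]$ and a unimodal $f$ such that $f^\gamma$ has three bounded derivatives, for instance the normal density. For small $c>0$, the loss $\rho=c\{1-(f/\|f\|_\infty)^\gamma\}/\gamma$ satisfies the lemma in this form, with $r=1$, $m\equiv1$ and $J=E_F\psi'(\ep)>0$; part (c) follows by the same computation. The theorems thus hold for the original estimator of \cite{GJP} once $t_n$ is below a constant, with this loss in the last stage of Algorithm 1 and constants depending also on $f$ and $\gamma$. For random designs, their covering number condition is indeed unnecessary.}
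\end{remark}

\section{Optimality and Robustness}\label{SEC:opt}

\subsection{The optimal signal strength}

We begin with a lower bound, valid for each design that satisfies (A1).

\begin{theorem}\label{T5}
Assume (A1), let $f$ be unimodal, $s\leq\sqrt p$, and let $p$ exceed an absolute constant. There is $c=c(\kappa)>0$ with the following property. If $\sum_{j\geq0}H(2^{-j}r)\leq ct_n$ and $a=cr\sqrt{\log p/(nt_n)}$, then
$$\inf_{\widehat S}\ \sup P(\widehat S\neq S)\geq\frac12,\qquad
\inf_{\widehat\bb}\ \sup P\big(\|\widehat\bb-\bb_0\|_2\geq a\sqrt{s/8}\big)\geq\frac12.$$
The infima are over all estimators. The suprema are over $G$ satisfying (A2) and $\bb_0\in\{0,a\}^p$ with $s$ non-zero entries.
\end{theorem}

The upper and lower bounds meet under a growth condition.
\begin{itemize}
\item[(A5)] For some $\alpha>0$ and $\Gamma\geq1$, $H(ur)\leq\Gamma u^\alpha H(r)$ whenever $0<u\leq1$ and $H(r)\leq1$.
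\end{itemize}
This holds if $H(r)\asymp r^\alpha$ near zero. It also holds for every log-concave $f$, with $\alpha=1$ and $\Gamma=2$. Indeed, $1-H/2$ is then a convolution of log-concave functions and hence log-concave, so that $H(ur)/2\leq-u\log\{1-H(r)/2\}\leq uH(r)$.

\begin{theorem}\label{T6}
Assume (A1), (A2), (A5), $\|\bb_0\|_2\leq R_0$ and $t_n\leq c$. Consider two cases.
\begin{itemize}
\item[(i)] $0\leq\gamma\leq1/\log(1/t_n)$.
\item[(ii)] $\gamma\in(0,1]$ and $f$ are fixed, and $f$ has finite Fisher information, or is bounded and has a jump, or is supported on $(0,\infty)$ and non-increasing there.
\end{itemize}
In either case there are bandwidths, chosen from $f,\gamma,t_n,R_0,c_0,\kappa$, which satisfy (\ref{sched}) and (A4), with
$$K\leq C\log\{2+R_0/\omega(t_n)\},\qquad 4\theta(r)\leq Cb_n.$$
In case (ii) they also satisfy (\ref{glob}). Conversely, if $s\leq\sqrt p$ and $p$ is large, the conclusion of Theorem \ref{T5} holds with $a=cb_n$. The constants $c,C,\Lambda$ depend only on $c_0,\kappa,\alpha,\Gamma$ and, in case (ii), on $f$ and $\gamma$.
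\end{theorem}

Under (A3), then, $b_n$ is the minimax order of the signal needed for exact selection, and Algorithm 1 attains it. The global minimizer of (\ref{obj}) attains it in case (ii), and also for all log-concave densities with $\gamma=0$, where $\psi$ is still bounded. Without any signal condition, $\widetilde\bb$ attains the minimax $\ell_2$-rate $\sqrt s\,b_n$. Every density in the following table is log-concave or falls under case (ii).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Error density & Order of $H(r)$ & Optimal order of $\beta_{\min}$\\
\hline
Normal, Laplace, Student & $r^2$ & $\sqrt{\log p/n}$\\
Triangular & $r^2\log(1/r)$ & $\sqrt{\log p/\{n\log(1/t_n)\}}$\\
Uniform, exponential, Pareto & $r$ & $\sqrt s\log p/n+\sqrt{\xi\log p/n}$\\
Gamma with shape $\alpha\in(0,2)$ & $r^\alpha$ & $t_n^{1/\alpha-1/2}\sqrt{\log p/n}$\\
\hline
\end{tabular}
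\end{center}

\subsection{A fixed proportion of outliers}

By the table, a Hellinger neighborhood of fixed size removes the advantage of a jump, since it contains smooth densities. Outliers with a bounded density do not remove it. The proof relies on the boundedness of the DPD loss, and so on $\gamma>0$.

\begin{theorem}\label{T7}
Assume (A1). Fix $\gamma\in(0,1]$ and a bounded unimodal $f$ with a jump. There are positive constants $\pi_0,c,C,C'$, depending only on $f,\gamma,c_0,\kappa$, with the following property. Let $s\log p\leq cn$ and
$$G=(1-\pi)F+\pi G_1,\qquad G_1\text{ has a density bounded by }B,\qquad\pi(1+B)\leq\pi_0.$$
Take $r=C's\log p/n$ and $r_l=2^{K-l}r$ with $\delta r_0\geq\|\bb_0\|_2$. Then Theorems \ref{T1}--\ref{T4} remain true with this $G$ in place of (A2) and with $t_n=s\log p/n$. Conditions (\ref{glob}), (\ref{sched}) and (A4) hold, and $4\theta(r)\leq C\sqrt s\log p/n$.
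\end{theorem}

\section{Conclusions}

After smoothing, the AW-DPD-LASSO has the oracle property for every unimodal error density, as a statement about the global minimizer of its objective. Under (A5), the signal strength needed for selection is that of (\ref{rate}), which can lie far below $\sqrt{\log p/n}$.

Several questions remain. Our constants are not sharp, and the tuning uses bounds on $t_n$, $\|\bb_0\|_2$ and the design constants. We do not claim optimality without (A5). We have also not treated an estimated scale, deterministic designs or contaminated covariates.

\appendix
\section{Proof of the theorems}

When only one bandwidth is involved, we divide the responses, errors and coefficients by it. We may then take $r=1$, and we write $J=J_\gamma(r)$, $\tau=\tau(r)$ and $\theta=\theta(r)$. The constants are fixed in the order $\delta,A,A_1,C_0$. In Subsections A.1--A.5 the generic constant $C$ does not depend on the last three. Unmarked norms are Euclidean or operator norms, and $\R^T$ denotes the vectors supported in $T$.

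\subsection{Properties of the loss}

We use two classical facts \cite[Chapter 1]{DJ}. By Khinchin's theorem, a variable that is unimodal about zero has the law of $UY$, with $U$ uniform on $(0,1)$ and independent of $Y$. By Ibragimov's theorem, convolution with a log-concave density preserves unimodality.

We also need an \emph{overlap property}. If $a_1,a_2\geq0$ are non-decreasing functions of the same unimodal function, then $\int a_1(x)a_2(x-u)dx$ is non-increasing as $u$ moves away from zero. Indeed, by the layer-cake formula it is a mixture of the overlap lengths of two intervals that are nested at $u=0$. In particular, $H$ is non-decreasing on $[0,\infty)$. It is also continuous, with limit $2$.

\begin{lemma}\label{L1}
Let $f$ be unimodal.
\begin{itemize}
\item[(a)] There is a function $m$ with $|\psi|,|\psi'|,|\psi''|\leq m\leq1$, $m(x+u)\leq e^{|u|}m(x)$ and $E_Fm^2(\ep)\leq J$.
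\item[(b)] $E_F\psi(\ep)=0$, $E_F\psi'(\ep)=J$ and $|E_F\psi''(\ep-u)|\leq5Je^{|u|}$.
\item[(c)] Let $\gamma>0$. Then $\rho$ is quasi-convex with values in $[0,1/\gamma]$. The function $D(u)=E_F\{\rho(\ep-u)-\rho(\ep)\}$ is non-decreasing as $u$ moves away from zero, and $E_F\{\rho(\ep-u)-\rho(\ep)\}^2\leq2D(u)/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\chi(x)=\tanh(x/2)$. Then $k'=-\chi k$ and $k''=(3\chi^2-1)k/2$. Hence $|k'|,|k''|\leq k$ and $|g'|,|g''|\leq g$. Let $W=\phi^\gamma/g$ and $\psi_0=\rho_0'=-Wg'$. We have $|W'|\leq W$, $|\psi_0|\leq1$ and $J=\int W(g')^2$.

(a) Take $m=|\psi_0|*k$. The pointwise bounds follow from $\psi^{(l)}=\psi_0*k^{(l)}$ and $k(x+u)\leq e^{|u|}k(x)$. By Jensen's inequality and the symmetry of $k$, $E_Fm^2(\ep)\leq\int\psi_0^2g\leq J$.

(b) We have $E_F\psi(\ep-u)=\int\psi_0(x)g(x+u)dx$. At $u=0$ this is $-\int\phi^\gamma g'=0$. One differentiation gives $E_F\psi'(\ep)=J$. A second one and the Cauchy--Schwarz inequality give
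$$|E_F\psi''(\ep-u)|\leq e^{|u|/2}J^{1/2}\Big\{\int W(g'')^2\Big\}^{1/2}.$$
It remains to show that $\int W(g'')^2\leq25J$. Translate the mode of $f$ to zero. Khinchin's theorem gives $g'(x)=E[\{k(x)-k(x-Y)\}/Y]$. Therefore $q:=-(g''+\chi g')$ satisfies
$$q(x)=E\Big[k(x-Y)\frac{\chi(x)-\chi(x-Y)}{Y}\Big]
=E\Big[\frac{\sinh(Y/2)}{Y}\cdot\frac{k(x-Y)}{\cosh(x/2)\cosh\{(x-Y)/2\}}\Big].$$
This shows that $q>0$ and $|q'|\leq2q$; also $q\leq2g$. We integrate by parts, the boundary terms vanishing because $|Wqg'|\leq2g$:
$$\int Wq^2=\int(Wq)'g'-\int Wq\chi g'\leq4\int Wq|g'|\leq4J^{1/2}\Big(\int Wq^2\Big)^{1/2}.$$
Thus $\int Wq^2\leq16J$, and $|g''|\leq q+|g'|$ gives the claim.

(c) By Ibragimov's theorem $\phi$ is unimodal. Applying the theorem to truncations of $\phi^\gamma$ and passing to the limit shows that $\rho$ is quasi-convex. With $\phi_u=\phi(\cdot-u)$ we have $D(u)=\gamma^{-1}\int g(\phi^\gamma-\phi_u^\gamma)$, so its monotonicity is the overlap property. Since $\int\phi^{1+\gamma}=\int\phi_u^{1+\gamma}$,
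\begin{equation}\label{Du}
D(u)=\|g\|_\infty\int d(\phi,\phi_u),\qquad d(a,b)=\int_b^a(a-y)y^{\gamma-1}dy.
\end{equation}
For $a,y\in(0,1]$ we have $a|a^\gamma-y^\gamma|\leq|a-y|$. Hence
$$\frac{a(a^\gamma-b^\gamma)^2}{\gamma^2}=\frac2\gamma\int_b^aa(a^\gamma-y^\gamma)y^{\gamma-1}dy\leq\frac2\gamma d(a,b).$$
By Jensen's inequality the second moment in (c) is at most $\gamma^{-2}\int g(\phi^\gamma-\phi_u^\gamma)^2\leq2D(u)/\gamma$.
\end{proof}

Write $\|\cdot\|_P$ for the norm of $L_2(P)$. For $|a|\leq1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{hel}
\big|\|a\|_P-\|a\|_{P'}\big|\leq h(P,P'),\qquad|E_Pa-E_{P'}a|\leq h(P,P')\,(\|a\|_P+\|a\|_{P'}).
\end{equation}
Put $J_G=E_G\psi'(\ep)$. Since $\xi\leq J/C_0$, Lemma \ref{L1} and (\ref{hel}) yield
\begin{equation}\label{G}
E_Gm^2(\ep)\leq CJ,\qquad|E_G\psi''(\ep-u)|\leq CJe^{|u|},\qquad|J_G/J-1|\leq CC_0^{-1/2}.
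\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Write $\bD=\bb-\bb_0$, $L(\bD)=L_r(\bb)$ and $\hD=\bo-\bb_0$. Define
$$\bs\Psi(\bD)=\frac1N\sum_i\psi(\ep_i-\bx_i^T\bD)\bx_i,\qquad
\bB(\bD)=\frac1N\sum_i\psi'(\ep_i-\bx_i^T\bD)\bx_i\bx_i^T,$$
so that $\nabla L=-J\bs\Psi$ and $\nabla^2L=J\bB$. Put $\bU=\bs\Psi(\bs0)$ and $\bB_0=(J_G/J)\bs\Sigma$. By (\ref{G}), $|E_G\psi'(\ep-u)-J_G|\leq CJ|u|e^{|u|}$. With (A1) and $C_0$ large, this gives
\begin{equation}\label{mean}
\|E\bB(\bD)-\bB_0\|\leq C_1\|\bD\|\quad(\|\bD\|\leq1),\qquad\|\bB_0-\bs\Sigma\|\leq c_0/8.
\end{equation}
We fix $\delta=\min\{1/2,c_0/(8C_1)\}$.

We use Bernstein's inequality \cite[Proposition 2.9]{Mas} in the following form. If $Y_i$ are i.i.d.\ with $E|Y_1|^l\leq JC^ll!$ for all $l\geq2$, then $|\sum_i(Y_i-EY_i)|\leq C(\sqrt{Nz}+z)$ with probability at least $1-2e^{-z}$. The summands of $\bU$ are centered, and $E|\psi(\ep_1)|^l\leq CJ$. So for a fixed unit vector $\bv$ and $1\leq z\leq N$, each of the bounds
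\begin{equation}\label{score}
|\bv^T\bU|\leq C\sqrt{z/N},\qquad\|\bU_S\|\leq C\sqrt{(s+z)/N},\qquad\sum_i\psi^2(\ep_i)\leq CN
\end{equation}
holds with probability at least $1-2e^{-z}$. The second one uses a $1/2$-net of the sphere. Let $\bar m(x,u)=\min\{1,m(x)e^{|u|}\}$.

\begin{lemma}\label{L2}
Let $a(x,u)$ be $\psi'(x-u)$ or $\bar m^2(x,u)$. Let $|T|=d$, $z\geq1$ and $d\log n+z\leq N$. With probability at least $1-4e^{-z}$, for all $\bD\in\R^T$ with $\|\bD\|\leq1$, the matrix $N^{-1}\sum_ia(\ep_i,\bx_i^T\bD)\bx_{iT}\bx_{iT}^T$ is within $C\sqrt{(d\log n+z)/N}$ of its mean.
\end{lemma}

\begin{proof}
In both cases $|a|\leq\bar m$ and $a$ is $2$-Lipschitz in $u$. For $\bD,\bv$ in the unit ball of $\R^T$, the variables $Y_i=a(\ep_i,\bx_i^T\bD)(\bx_i^T\bv)^2$ satisfy
$$E|Y_1|^l\leq Em^2(\ep_1)\,E\big\{e^{2|\bx_1^T\bD|}|\bx_1^T\bv|^{2l}\big\}\leq JC^ll!,\qquad l\geq2.$$
Apply Bernstein's inequality to all pairs from an $n^{-4}$-net of the ball, of which there are at most $n^{10d}$. By Jensen's inequality $E\exp\{\|\bx_{1T}\|^2/(d\kappa^2)\}\leq2$. So $\max_i\|\bx_{iT}\|\leq\kappa n$ outside an event of probability at most $2ne^{-n}\leq2e^{-z}$. Then $\sum_iY_i$ and its mean are $Cn^4$-Lipschitz in $(\bD,\bv)$, and the discretization adds at most $C/N$.
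\end{proof}

Put $\bar s=\lfloor\tau^{-2}\rfloor=\lfloor N/(A^2\log p)\rfloor$ and
$$\mathcal N=\{\bD:\|\bD\|\leq\delta,\ \|\bD_{S^c}\|_0\leq\bar s\}.$$
For $C_0$ large, $\bar s\geq64s/\nu^2$. Apply Lemma \ref{L2} to all sets of size $3\bar s$ with $z=(3\bar s+2)\log p$; the deviation is then at most $C/A$. Together with (\ref{mean}) and (\ref{score}), this shows for $A$ large that, with probability at least $1-Cp^{-2}$,
\begin{equation}\label{E}
\|\bU\|_\infty\leq\tau,\qquad\frac{c_0}2\bs I\preceq\bB(\bD)_{TT}\preceq\frac2{c_0}\bs I\quad\text{for all }|T|\leq3\bar s,\ \bD\in\R^T,\ \|\bD\|\leq\delta.
\end{equation}
In particular $\hD$ is unique. Its optimality gives $\bs\Psi(\hD)^T\hD\geq0$, and so
\begin{equation}\label{l2}
\|\hD\|\leq2\|\bU_S\|/c_0.
\end{equation}
By (\ref{score}) with $z=2\log p$, this is the asserted $\ell_2$-bound. It is smaller than $\delta$, hence $\bs\Psi(\hD)_S=\bs0$.

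For the $\ell_\infty$-bound we study the remainder $\bR=\bs\Psi(\hD)-\bU+\bB_0\hD$.

\begin{lemma}\label{L3}
Let $T\supseteq S$ with $|T|\leq s+1$, and let $\bv\in\R^T$ be a fixed unit vector. Let $\log n\leq z\leq3\log p$ and $\zeta=\sqrt{(s\log n+z)/N}$.
\begin{itemize}
\item[(a)] With probability at least $1-Ce^{-z}$, $|\bv^T\bR|\leq C\zeta\|\hD\|$.
\item[(b)] Under (A3)(a), for $y>0$, $|\bv^T\bR|\leq C\zeta\sqrt{y/N}$ with probability at least $1-Ce^{-z}-2e^{-y}$.
\end{itemize}
\end{lemma}

\begin{proof}
Discard all coordinates outside $T$, and let $\bX$ be the resulting design matrix. Put $\bs M_X(\bD)=\operatorname{diag}\{\bar m(\ep_i,\bx_i^T\bD)\}$. Let $\mathcal G$ be the event on which $\|\bU_S\|\leq C\zeta$, $\sum_i\psi^2(\ep_i)\leq CN$, and
$$\|\bB(\bD)-\bB_0\|\leq C\zeta+C_1\|\bD\|,\qquad\|\bs M_X(\bD)\bX\|\leq C\sqrt N\qquad(\bD\in\R^S,\ \|\bD\|\leq1).$$
By (\ref{G})--(\ref{score}) and Lemma \ref{L2}, $P(\mathcal G)\geq1-Ce^{-z}$. Note that $\zeta\leq2C_0^{-1/2}$. On $\mathcal G$ the argument leading to (\ref{l2}) applies, so $\hD$ is unique, $\|\hD\|\leq C\zeta$ and
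\begin{equation}\label{lin}
\hD_S=(\bB_{0,SS})^{-1}(\bU+\bR)_S.
\end{equation}
Part (a) follows from $\bR=-\int_0^1\{\bB(u\hD)-\bB_0\}\hD\,du$.

For (b), fix the errors and take two designs $\bX,\bX'$ for which $\mathcal G$ holds. Primes mark the quantities computed from $\bX'$, and $d$ is the Frobenius norm of $\bX-\bX'$. We claim that
\begin{equation}\label{lip}
\|\bR-\bR'\|\leq C\zeta d/\sqrt N.
\end{equation}
If $d>\sqrt N$, this follows from $\|\bR\|,\|\bR'\|\leq C\zeta^2$. So let $d\leq\sqrt N$, and put $\bs P_X(\bD)=\bs\Psi(\bD)-\bU+\bB_0\bD$. With $\psi$ acting coordinatewise,
\begin{align*}
N\{\bs P_X(\hD)-\bs P_{X'}(\hD)\}={}&(\bX-\bX')^T\{\psi(\bs\ep-\bX\hD)-\psi(\bs\ep)\}\\
&+\bX'^T\{\psi(\bs\ep-\bX\hD)-\psi(\bs\ep-\bX'\hD)\}.
\end{align*}
The first term has norm at most $d\,\|\bs M_X(\hD)\bX\hD\|\leq Cd\zeta\sqrt N$. The second equals $\bX'^T\bs V(\bX'-\bX)\hD$ with $\bs V$ diagonal. Since $\bar m$ is non-decreasing in $|u|$, we have $|\bs V|\leq\bs M_X(\hD)+\bs M_{X'}(\hD)$ entrywise. Hence
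$$\|\bs V\bX'\|\leq\|\bs M_X(\hD)\bX\|+d+\|\bs M_{X'}(\hD)\bX'\|\leq C\sqrt N,$$
and the second term is also at most $Cd\zeta\sqrt N$. Next, by the Hessian bound in $\mathcal G$ and (\ref{lin}),
$$\|\bs P_{X'}(\hD)-\bs P_{X'}(\hD')\|\leq C\zeta\|\hD-\hD'\|\leq C\zeta\big(d/\sqrt N+\|\bR-\bR'\|\big).$$
Adding these bounds and using $C\zeta\leq1/2$ proves (\ref{lip}).

The set of designs satisfying $\mathcal G$ is invariant under $\bX\mapsto-\bX$, and this map changes the signs of $\hD$, $\bU$ and $\bR$. Extend $\bv^T\bR$ from this set to all matrices with the same Lipschitz constant, and take the odd part. The result is still such an extension, and it has mean zero under (A3)(a). A centered $\ell$-Lipschitz function of a standard normal vector exceeds $\ell\sqrt{2y}$ in absolute value with probability at most $2e^{-y}$. This gives (b) after integration over the errors.
\end{proof}

\begin{proof}[Proof of the theorem]
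We have (\ref{lin}) and $\Psi_j(\hD)=(\bU+\bR)_j-\bB_{0,jS}\hD_S$. So each $\widehat\Delta_j$ with $j\in S$, and each $\Psi_j(\hD)$ with $j\notin S$, equals $\bv^T(\bU+\bR)$ for a deterministic $\bv\in\R^{S\cup\{j\}}$ with $\|\bv\|\leq C$. Apply (\ref{score}) and Lemma \ref{L3} with $z=y=3\log p$. Under (A3)(a) we use part (b). Under (A3)(b) we use part (a), together with
$$(s\log n+3\log p)(s+\log p)\leq CN\log p.$$
In both cases a union bound gives, with probability at least $1-Cp^{-2}$,
\begin{equation}\label{sup}
\|\hD\|_\infty+\|\bs\Psi(\hD)\|_\infty\leq C\sqrt{\log p/N}\leq\tau,
\end{equation}
provided that $A$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Put $\mathcal E(\bD)=ED(\bx_1^T\bD)\geq0$. The next lemma uses an offset symmetrization, as in \cite{LRS}.

\begin{lemma}\label{L4}
Let $\gamma>0$. With probability at least $1-Cp^{-2}$, for all $\bD\in\R^p$,
$$L(\bD)-L(\bs0)\geq\frac14\mathcal E(\bD)-\frac C\gamma\Big(t_n+\|\bD_{S^c}\|_0\frac{\log p}n\Big).$$
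\end{lemma}

\begin{proof}
Let $P$ be the law of $(\bx_1,\ep_1)$, $P_n$ the empirical law, and $P_0$ the law when $\ep_1\sim F$. Let $\mathcal L$ be a class of functions bounded by one in absolute value, with at most $\mathsf M$ distinct restrictions to any $2n$ points. For $a>0$,
$$E\exp\Big[n\sup_{\ell\in\mathcal L}\big\{a(P-P_n)\ell-a^2(P+P_n)\ell^2\big\}\Big]\leq\mathsf M.$$
To see this, replace $P$ by the empirical law of an independent sample using Jensen's inequality, and insert random signs. Given both samples, bound the supremum by a sum of $\mathsf M$ terms, and use $\cosh\{a(u-v)\}\leq\exp\{a^2(u^2+v^2)\}$.

Put $b=(\log\mathsf M+z)/n$. Markov's inequality for the class $\{-\ell^2\}$ with $a=1/2$ gives $P_n\ell^2\leq3P\ell^2+4b$. Using it again for $\mathcal L$ with $a=1/64$, we get, with probability at least $1-2e^{-z}$,
\begin{equation}\label{off}
P_n\ell\geq P\ell-P\ell^2/16-Cb\qquad(\ell\in\mathcal L).
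\end{equation}

Fix $T\supseteq S$ with $|T|=s+d$. For $\bD\in\R^T$ let $\ell_\Delta(\bx,\ep)=\gamma\rho(\ep-\bx^T\bD)-\gamma\rho(\ep)$. Replace $\gamma\rho$ by $\lfloor n\gamma\rho\rfloor/n$, which changes each term of (\ref{off}) by $O(1/n)$. By quasi-convexity this step function has at most $2n$ break points. The restriction of the rounded $\ell_\Delta$ to $2n$ points is therefore determined by the signs of at most $4n^2$ affine functions of $\bD$. Counting the faces of a hyperplane arrangement gives
$$\mathsf M\leq\sum_{i\leq s+d}2^i\binom{4n^2}{i}\leq(9n^2)^{s+d}.$$
Take $z=(d+3)\log p$ and sum over $T$ and $d$. Then, with probability at least $1-Cp^{-2}$, (\ref{off}) holds for every $\ell_\Delta$ with $b=C(s+\|\bD_{S^c}\|_0)\log p/n$.

Finally, $P_0\ell_\Delta=\gamma\mathcal E(\bD)$, and $P_0\ell_\Delta^2\leq2P_0\ell_\Delta$ by Lemma \ref{L1}(c). By (\ref{hel}), $P\ell_\Delta^2\leq4P_0\ell_\Delta+2\xi$ and $P\ell_\Delta\geq P_0\ell_\Delta/2-5\xi$. Thus
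\begin{equation}\label{G2}
P\ell_\Delta-P\ell_\Delta^2/16\geq P_0\ell_\Delta/4-6\xi,
\end{equation}
and the lemma follows on dividing by $\gamma$.
\end{proof}

\begin{proof}[Proof of the theorem]
We work on the events (\ref{E}) and (\ref{sup}). For $A_1\geq2A$ we have $\nabla L(\hD)_S=\bs0$ and $\|\nabla L(\hD)\|_\infty\leq J\tau\leq\lambda_0/2$. If $\gamma=0$ and $f$ is log-concave, then $g$ is log-concave and $L$ is convex. Every minimizer of $Q$ is then supported in $S$, and strict convexity on $\R^S$ near $\hD$ gives the result.

Now let $\gamma>0$. Add the event of Lemma \ref{L4} and the event $\max_jn^{-1}\sum_ix_{ij}^2\leq C_2$, which has probability at least $1-Cp^{-2}$ by Bernstein's inequality. Then $\partial^2L/\partial\Delta_j^2\leq C_2$ on all of $\R^p$. Put $\eta=\lambda_0/C_2$, and call $\bD$ \emph{coarse} if each non-zero entry outside $S$ has modulus at least $\eta$. We first show that
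\begin{equation}\label{coarse}
L(\bD)+\frac{\lambda_0}2\|\bD_{S^c}\|_1>L(\hD)\qquad\text{for every coarse }\bD\neq\hD.
\end{equation}
If $\bD\in\mathcal N$, then $L$ is strictly convex on the segment from $\hD$ to $\bD$ by (\ref{E}), and the gradient bound gives (\ref{coarse}).

If $\bD\notin\mathcal N$, put $d=\|\bD_{S^c}\|_0$. The penalty in (\ref{coarse}) is at least $A_1^2d\log p/(2C_2n\gamma)$. For $A_1$ large, Lemma \ref{L4} and (\ref{glob}) give
$$L(\bD)+\frac{\lambda_0}2\|\bD_{S^c}\|_1-L(\bs0)\geq\frac14\mathcal E(\bD)+A^2\frac{d\log p}n-\frac{CJ}{C_0}.$$
If $d>\bar s$, the second term on the right exceeds $J$. If $\|\bD\|>\delta$, then $\mathcal E(\bD)\geq c_0\delta^2J/4$. Indeed, $\nabla\mathcal E(\bs0)=\bs0$, we have $\nabla^2\mathcal E\succeq(c_0J/2)\bs I$ on the $\delta$-ball by (\ref{mean}) with $G=F$, and $\mathcal E$ is non-decreasing along rays by Lemma \ref{L1}(c). In both cases the right side is positive for $C_0$ large. Since $L(\bs0)\geq L(\hD)$, this proves (\ref{coarse}).

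We pass to an arbitrary $\bD\neq\hD$ by random rounding, in the spirit of Maurey's method \cite{Pis}. Independently for each $j\notin S$ with $0<|\Delta_j|<\eta$, replace $\Delta_j$ by $\eta\operatorname{sign}(\Delta_j)$ with probability $|\Delta_j|/\eta$, and by zero otherwise. The resulting vector $\bD^*$ is coarse, with $E^*\bD^*=\bD$, $E^*|\Delta_j^*|=|\Delta_j|$ and $\operatorname{Var}^*(\Delta_j^*)\leq\eta|\Delta_j|$. Taylor's formula, applied to one coordinate at a time, gives $E^*L(\bD^*)\leq L(\bD)+(\lambda_0/2)\|\bD_{S^c}\|_1$. Since $\bD^*\neq\hD$ with positive probability, (\ref{coarse}) yields
$$Q(\bb)\geq L(\bD)+\lambda_0\|\bD_{S^c}\|_1\geq E^*\Big\{L(\bD^*)+\frac{\lambda_0}2\|\bD^*_{S^c}\|_1\Big\}>L(\hD)=Q(\bo),$$
as required.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $\bv\in\R^S$ have $\bv_S=(\bB_{0,SS})^{-1}\bs u$. By (\ref{lin}), $\bs u^T\hD_S=\bv^T\bU+\bv^T\bR$ with probability tending to one. The first term is a sum of centered i.i.d.\ variables. Its variance is $\sigma_n^2\bs u^T(\bs\Sigma_{SS})^{-1}\bs u/n$, which is of order $1/N$ by (A4) and (\ref{G}). The third absolute moments sum to at most $CnJ/N^3=C/N^2$. Since $N\to\infty$, Lyapunov's theorem applies.

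For the second term use Lemma \ref{L3} with $z=\log n$. Part (b) gives $\sqrt N\bv^T\bR=O_P(\sqrt{s\log n/N})$. Part (a), with $\|\hD\|=O_P(\sqrt{s/N})$ from (\ref{l2}), gives $\sqrt N\bv^T\bR=O_P(\sqrt{s^2\log n/N})$. Under either hypothesis the remainder is negligible.

\subsection{Proof of Theorem \ref{T4}}

We work on the event that (\ref{E}) holds at each of the $K+1$ bandwidths. Consider one stage, rescaled to bandwidth one. The update applies soft thresholding to $\bs z(\bD)=\bb_0+\bD+(c_0/2)\bs\Psi(\bD)$; call the new error vector $\bD^+$. The $j$-th threshold is a $(\nu/2)$-Lipschitz function of $\beta_j$. It is at most $\tau$, and equals $\tau$ at zero.

For $\bD\in\mathcal N$ and $\bD^\circ\in\mathcal N\cap\R^S$, put
$$e_j=|z_j(\bD)-z_j(\bD^\circ)|+\frac\nu2|\Delta_j-\Delta_j^\circ|.$$
Let $|T\setminus S|\leq\bar s+1$. The set $T\cup S\cup\operatorname{supp}(\bD)$ has at most $3\bar s$ elements. By (\ref{E}), the corresponding submatrix of $\bs I-(c_0/2)\bB$ has norm at most $1-\nu$ along the segment from $\bD^\circ$ to $\bD$. Therefore
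\begin{equation}\label{contr}
\|\bs e_T\|\leq(1-\nu/2)\|\bD-\bD^\circ\|.
\end{equation}

a) Take $\bD^\circ=\bs0$. Since $\|\bs z(\bs0)-\bb_0\|_\infty\leq\tau/2$,
$$|\Delta_j^+|\leq(e_j-\tau/2)_+\quad(j\notin S),\qquad|\Delta_j^+|\leq e_j+3\tau/2\quad(j\in S).$$
If $\bar s+1$ indices outside $S$ had $e_j>\tau/2$, then (\ref{contr}) would give $\|\bD\|>1/2\geq\delta$. So there are at most $\bar s$ of them, and (\ref{contr}) yields
\begin{equation}\label{step}
\|\bD_{S^c}^+\|_0\leq\min\{\bar s,\,4\|\bD\|^2/\tau^2\},\qquad\|\bD^+\|\leq(1-\nu/2)\|\bD\|+\tfrac32\tau\sqrt s.
\end{equation}
For $C_0$ large, $4\theta\sqrt s\leq4A/(\nu\sqrt{C_0})\leq\delta/\Lambda$, so the update maps $\mathcal N$ into itself. If the stage starts in $\mathcal N$, its last two iterates have error at most $1/n+3\theta\sqrt s\leq4\theta\sqrt s$. By (\ref{step}), the last one has at most $64s/\nu^2$ non-zero entries outside $S$. After rescaling by a factor of at most $\Lambda$, it thus lies in the set $\mathcal N$ of the next stage. The first stage starts in $\mathcal N$ by (\ref{sched}), and a) follows by induction.

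b) Consider the last stage, and add the event of Theorem \ref{T1}, including (\ref{sup}). For $j\in S$ we have $|\widehat\beta_j^o|\geq4\theta-\tau\geq3\theta$, so the threshold at $\bo$ is zero, and $z_j(\hD)=\widehat\beta_j^o$. For $j\notin S$ the threshold is $\tau\geq|z_j(\hD)|$. Hence $\bo$ is a fixed point of the update.

Soft thresholding is $1$-Lipschitz in its argument and in its threshold. With $\bD^\circ=\hD$ we thus have $|\Delta_j^+-\widehat\Delta_j|\leq e_j$. By (\ref{contr}) with $T=S\cup\operatorname{supp}(\bD^+)$, each step contracts the distance to $\hD$ by the factor $1-\nu/2$. The initial distance is at most $2\delta\leq1$, so $\|\widetilde\bb-\bo\|\leq1/n$. It follows that $\|\widetilde\bb-\bb_0\|_\infty\leq2\tau\leq\theta$, which gives the stated weights.

c) This follows from b), Theorem \ref{T2} and $\|\hD\|_\infty\leq\tau<\beta_{\min}$.

\subsection{Proof of Theorem \ref{T5}}

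We return to the original units. Let $I$ denote mutual information, $\Phi(u)=(2+|u|)u^2$ and $\bar J(r)=\sum_{j\geq0}J_0(2^{-j}r)$.

\begin{lemma}\label{L5}
For unimodal $f$ the following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] If $W$ is independent of $\ep\sim F$, then $I(W;W+\ep)\leq C\{1+E\Phi(W/r)\}\bar J(r)$.
\item[(b)] There is a law $G_r$ with $h^2(G_r,F)\leq C\bar J(r)$ and $KL\{G_r(\cdot-u),G_r\}\leq\Phi(u/r)J_0(r)$ for all $u$.
\item[(c)] $J_0(r)\leq CH(r)$ and $H(r)\leq C\bar J(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_b$ be the density of $\ep+bZ$. Its logarithm is $(1/b)$-Lipschitz, and $h^2\{f_b(\cdot-u),f_b\}\leq(u/b)^2J_0(b)/4$. The elementary inequality $y\log y-y+1\leq(2+\log_+y)(\sqrt y-1)^2$ (cf.\ \cite[Lemma 5]{BM}) then gives
\begin{equation}\label{KL}
KL\{f_b(\cdot-u),f_b\}\leq\Phi(u/b)J_0(b).
\end{equation}
In particular, $I(W;W+bZ+\ep)\leq E\Phi(W/b)\,J_0(b)$ for any independent $W$.

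Let $a_j=2^{-j}r$ and $V=\sum_{j\geq0}a_jZ_j$, with independent logistic $Z_j$. The chain rule and data processing give
$$I(V;V+\ep)\leq\sum_{j\geq0}I(Z_j;V+\ep\mid Z_0,\ldots,Z_{j-1})\leq\sum_{j\geq0}I(Z_j;a_jZ_j+a_{j+1}Z_{j+1}+\ep)\leq C\bar J(r).$$
Part (a) follows from
$$I(W;W+\ep)\leq I(W,V;W+V+\ep)\leq I(W;W+rZ_0+\ep)+I(V;V+\ep).$$

Next, $I(V;V+\ep)$ is the average, over the values $v$ of $V$, of the divergence of the law of $v+\ep$ from that of $V+\ep$. Since $h^2\leq KL$, there is a $v$ for which the law $G_r$ of $V+\ep-v$ has $h^2(G_r,F)\leq C\bar J(r)$. This law is a convolution of $f_r$ with another law, so (\ref{KL}) completes (b). The second bound in (c) follows from $\sqrt{H(r)}\leq2h(F,G_r)+h\{G_r(\cdot-r),G_r\}$.

For the first bound in (c), take $r=1$ and write $g'(x)=\frac12\int k'(z)\{f(x-z)-f(x+z)\}dz$. By the Cauchy--Schwarz inequality,
$$g'(x)^2\leq g(x)\int k(z)\big\{\sqrt{f(x-z)}-\sqrt{f(x+z)}\big\}^2dz.$$
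As $\sqrt H$ is monotone and subadditive, $J_0(1)\leq EH(2|Z|)\leq H(1)E(1+2|Z|)^2$.
\end{proof}

\begin{proof}[Proof of the theorem]
By Lemma \ref{L5}(c), $\bar J(r)\leq Cct_n$. For $p\geq4s$ there is a family $\Omega$ of $s$-subsets of $\{1,\ldots,p\}$ whose pairwise symmetric differences exceed $s/2$ in size, with $\log|\Omega|\geq0.2s\log(p/s)$ \cite[Lemma 4.10]{Mas}. Here this is at least $0.1s\log p$. Draw $S$ uniformly from $\Omega$, and let $\bb_0$ equal $a$ on $S$. Since $a\sqrt s\leq cr\leq r$, the variable $W=\bx_1^T\bb_0$ satisfies $E\Phi(W/r)\leq Csa^2/r^2\leq C$. The observations are independent given $S$, so the information they carry about $S$ is at most $nI(W;y_1\mid\bx_1)$.

If $\xi\leq s\log p/n$, take $G=F$. By Lemma \ref{L5}(a), the information is at most $Ccnt_n\leq Cc\,s\log p$. If $\xi>s\log p/n$, take $G=G_r$. It satisfies (A2) for small $c$, because $t_n\leq2\xi$. By Lemma \ref{L5}(b), the information is at most $Cn(sa^2/r^2)ct_n=Cc^3s\log p$.

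In both cases Fano's inequality shows, for small $c$ and large $p$, that every estimator of $S$ errs with probability at least $1/2$. The candidate vectors are more than $a\sqrt{s/2}$ apart, which gives the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{T6}}

\begin{lemma}\label{L6}
Let $f$ be unimodal with mode $\mu$, and put $F_r=F([\mu-r,\mu+r])$.
\begin{itemize}
\item[(a)] $J_\gamma(r)\geq J_0(r)^{1+\gamma}/2$.
\item[(b)] $H(r)\leq2F_r$ and $J_\gamma(r)\geq cF_r^2$, with $c$ absolute.
\item[(c)] If $f$ is supported and non-increasing on $(0,\infty)$, then $J_\gamma(r)\geq cF([0,r])$, with $c$ absolute.
\item[(d)] If $f$ is bounded and has a jump, then $J_\gamma(r)\geq c\min\{r,1\}$. For $\gamma>0$, $r\leq c$ and $|u|\geq1$, also $D(u)\geq c\min\{r|u|,1\}$. Here $c$ depends on $f$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $g$ is unimodal, $\int_{g\leq y}(g')^2/g\leq\int_{g\leq y}|g'|\leq2y$. Take $y=J_0(r)/4$, and use $\phi\geq4g>J_0(r)$ on the complementary set.

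(b) The level sets $I_y=\{f>y\}$ are intervals whose closures contain $\mu$. So
$$H(r)\leq\|f-f(\cdot-r)\|_1=2\int_0^\infty\min\{|I_y|,r\}dy\leq2F_r.$$
Also $J_\gamma\geq J_1=\int(g')^2/\|g\|_\infty$. The density $g$ falls to half its maximum within distance $2/\|g\|_\infty$ of its mode. The Cauchy--Schwarz inequality then gives $J_1\geq\|g\|_\infty^2/8$, and $\|g\|_\infty\geq k(1)F_r$.

(c) On $[-2,-1]$ we have $g'\geq\chi(1)g\geq\chi(1)k(3)F([0,r])$. Further, $g(x)\leq e\int_x^{x+1}g\leq eF([0,r])$ for all $x$, because no interval of length $r$ has more mass than $[0,r]$. Insert both bounds in $J_1$.

(d) Let $f$ jump at $x_0$, and put $b=r|u|$ with $|u|\geq1$. As $b\to0$, uniformly in $|u|\geq1$ and $x\in[0,1]$,
$$f_r(x_0+bx)-f_r(x_0+bx-b)=\{f(x_0+)-f(x_0-)\}\,P(x-1<Z/|u|<x)+o(1).$$
The probability is at least $k(1)$. So for $b$ below a constant,
$$\frac1{\|g\|_\infty}\int\{g-g(\cdot-u)\}^2=\frac1{\|f_r\|_\infty}\int\{f_r-f_r(\cdot-b)\}^2\geq cb.$$
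For $u=1$ the left side is at most $J_1(r)$; larger $r$ are covered by (b). In general it is at most $2D(u)$, by (\ref{Du}) and $y^{\gamma-1}\geq1$; larger $b$ are covered by the monotonicity of $D$.
\end{proof}

\begin{proof}[Proof of the theorem]
For the lower bound take $r=c'\omega(t_n)$. By (A5), $\sum_jH(2^{-j}r)\leq C(c')^\alpha t_n$, and Theorem \ref{T5} applies if $c'$ is small.

For the upper bound put $r^*=\omega(C_3t_n)$, where $C_3$ is large and $C_3t_n\leq1$. Then $H(r^*)=C_3t_n$, and (A5) gives $r^*\leq(\Gamma C_3)^{1/\alpha}\omega(t_n)$. We claim that there are $j_0$ and $c_1>0$, not depending on $C_3$, such that for every $b\geq r^*$
\begin{equation}\label{good}
\max_{0\leq j\leq j_0}J_\gamma(2^{-j}b)\geq c_1\min\{H(b),1\}.
\end{equation}
If $H(b)>1$, this is Lemma \ref{L6}(b). If $H(b)\leq1$, Lemma \ref{L5}(c) and (A5) give
$$H(b)\leq C\sum_{j\leq j_0}J_0(2^{-j}b)+C\Gamma H(b)\sum_{j>j_0}2^{-\alpha j}.$$
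For $j_0$ large the last term is at most $H(b)/2$, which proves (\ref{good}) for $\gamma=0$. The maximal $J_0$ is then at least $t_n$ for $C_3$ large. In case (i), Lemma \ref{L6}(a) gives $J_\gamma\geq J_0/(2e)$ at that bandwidth, and (\ref{good}) follows.

In case (ii), (\ref{good}) holds with $j_0=0$. For finite Fisher information, use $H(b)\leq Cb^2$, $F_b\geq c\min\{b,1\}$ and Lemma \ref{L6}(b). For the other two classes, use $H(b)\leq2F_b$ and Lemma \ref{L6}(d) or (c).

Let $r_{K-l}$ be a bandwidth attaining the maximum in (\ref{good}) for $b=2^{(j_0+1)l}r^*$, and stop at the first $l=K$ with $\delta r_0\geq R_0$. Consecutive ratios lie between $2$ and $\Lambda=2^{2j_0+1}$, and $J_\gamma(r_l)\geq c_1C_3t_n$. For $C_3$ large this gives (\ref{sched}), the bound on $K$ and, in case (ii), condition (\ref{glob}). Since $r\leq r^*$, we also have $4\theta(r)\leq Cb_n$.

It remains to check (A4). We have $H(r)\leq H(r^*)\leq\min\{1,J/c_1\}$. By (A5) there is $u\in(0,1/10]$, not depending on $C_3$, with $H(ur)\leq J/64$. Rescale to $r=1$. Lemma \ref{L1} gives $E_F\psi(\ep+u)-E_F\psi(\ep)\geq Ju/2$ and $\|\psi(\cdot+u)\|_F\leq\|\psi\|_F+2u\sqrt J$. Applying (\ref{hel}) to $F$ and its shift,
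$$\frac{Ju}2\leq\frac{\sqrt J}8\big(2\|\psi\|_F+2u\sqrt J\big).$$
So $\|\psi\|_F\geq u\sqrt J$. Hence $\|\psi\|_G\geq u\sqrt J-\sqrt\xi\geq u\sqrt J/2$ for $C_3$ large.
\end{proof}

\subsection{Proof of Theorem \ref{T7}}

By Lemma \ref{L6}(d), $J_\gamma(b)\geq c\min\{b,1\}$ for all $b$. For $C'$ large this gives (\ref{glob}), (\ref{sched}) and the bound on $\theta(r)$. Since $H(ur)\leq Cur\leq CuJ$, the last argument of the previous proof gives $E_F\psi^2\geq cJ$. So (A4) holds, because $E_G\psi^2\geq(1-\pi)E_F\psi^2$.

The proofs of Theorems \ref{T1}--\ref{T4} use the condition $h^2(G,F)\leq\xi$ only in (\ref{G}) and (\ref{G2}). We check both for the present $G$. As $\phi$ is unimodal, $\int m=\int|\psi_0|=2/\gamma$. So at every bandwidth $b$ and for all $u$,
$$\pi E_{G_1}m(\ep/b-u)\leq\pi\min\{1,2Bb/\gamma\}\leq C\pi_0J_\gamma(b).$$
Together with Lemma \ref{L1}, this gives (\ref{G}) when $\pi_0$ is small.

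For (\ref{G2}), use the rescaled $\bD$ of the last stage, and let $P_1$ be the law of an observation whose error comes from $G_1$. Since $\gamma\int|\psi|\leq2$,
$$P_1|\ell_\Delta|\leq E\min\{1,2Br|\bx_1^T\bD|\}.$$
By Lemma \ref{L6}(d), $\min\{1,r|u|\}\leq CD(u)+r$ for all $u$, and $r\leq CJ$. Hence $\pi P_1|\ell_\Delta|\leq C\pi_0(P_0\ell_\Delta+J)$. For small $\pi_0$ we obtain
$$P\ell_\Delta-P\ell_\Delta^2/16\geq\tfrac78(1-\pi)P_0\ell_\Delta-2\pi P_1|\ell_\Delta|\geq P_0\ell_\Delta/4-C\pi_0J.$$
This is (\ref{G2}) with $C\pi_0J$ in place of $6\xi$. The proof of Theorem \ref{T2} only needs this term to be at most $6\gamma J/C_0$, which holds when $\pi_0$ is small enough.

\end{document}
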